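# The Least Order of Higher Order Estimators of Doubly Robust Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robins, Li, Tchetgen Tchetgen and van der Vaart estimate doubly robust functionals by U-statistics whose kernel is learned from a training sample. The order they need for root-$N$ consistency diverges as the covariate density becomes rough. We ask how high the order has to be when the kernel may be any function of the training sample. For an analysis sample of size $N$, a training sample of size $N^a$ and a Hölder density, we find the least order to within an additive constant, uniformly in $a$ and in the Hölder exponent. For a density that is only bounded above and below, a fixed order suffices above a threshold in $a$. Below the threshold the order must grow like $\log N$, and we find the sharp constant. When all nuisance functions are equally smooth, we find the minimax risk up to constants for each order from three on. The lower bounds cover every kernel and show that U-statistics of arbitrarily high order are necessary. The upper bounds use new estimators.

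*Key words:* U-statistics, higher order influence functions, minimax, sample splitting, low-degree polynomials.

## 1 Introduction

Robins, Li, Tchetgen Tchetgen and van der Vaart (2008, 2016), henceforth RLTV, estimate a nonlinear functional in two steps. A training sample supplies initial estimates of the nuisance functions. A U-statistic of order $m$, computed on an independent analysis sample, then removes bias. The order is the main cost of the method, and existing theory says only which orders suffice. This paper determines which orders are necessary.

Our prototype is the mean of a response $Y$ that is observed when $A=1$ and is missing at random given $X\in[0,1]^d$. Put $b=E[Y\mid A=1,X]$, $p=1/\Pr(A=1\mid X)$ and $g=f_X/p$, so that the mean is $\psi=\int bpg$. Let $b,p,g$ have Hölder exponents $\beta_b,\beta_p,\beta_g$. Let the analysis sample have size $N$ and the training sample size $n=\lceil N^a\rceil$. Write
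$$s_b=\frac{\beta_b}{d},\quad s_p=\frac{\beta_p}{d},\quad t=s_b+s_p,\quad \gamma=\frac{\beta_g}{d},\quad S=\frac1{2a}.$$
Root-$N$ estimation requires $t\ge1/2$ (Robins et al., 2009). For $t>1/2$, RLTV (2016, Section 4) take $a<1$, so that no efficiency is lost to training, and attain the root-$N$ rate when
$$m>1+\Big(S-\frac{s_b}{1+2s_b}-\frac{s_p}{1+2s_p}\Big)\frac{1+2\gamma}{\gamma}.\tag{1}$$

We allow the kernel to depend on the training sample in any way, and let $m^*(a)$ be the least order at which the root-$N$ rate is attainable. Suppose $t>1/2$. If $a\ge1/(2t)$, a fixed order suffices with no smoothness of $g$. If $0<a\le1/(2t)$ and $\gamma>0$, we prove that $m^*(a)=\max(L,0)+O(1)$, where
$$L=\frac{(1+2\gamma)S-t}{\gamma}-\min\Big\{\frac1{2\gamma},\ 2\sqrt{\frac{2\sigma S}{\gamma}}\Big\},\tag{2}$$
$$\sigma=\tfrac12-(\tfrac12+s_b-S)_+-(\tfrac12+s_p-S)_+ .$$
The $O(1)$ term is bounded in terms of $d,\beta_b,\beta_p$ alone.

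For example, let $\beta_b=\beta_p=d/2$ and $\gamma\to0$. With $a=1/2$, the order in (1) is $1/(2\gamma)+O(1)$, whereas $m^*$ stays bounded. With $a=1/3$, the order in (1) is $1/\gamma+O(1)$, whereas $m^*=1/(2\gamma)-\sqrt{6/\gamma}+O(1)$.

Suppose next that we know only that $g_-\le g\le g_+$, and that $a<1/(2t)$. Then no fixed order suffices, and the order required is
$$(1+o(1))\,\frac{(\frac12-at)\log N}{\log(1/\rho)},\qquad \rho=\frac{\sqrt{g_+}-\sqrt{g_-}}{\sqrt{g_+}+\sqrt{g_-}}.\tag{3}$$
The case $a=0$ covers U-statistics with no training sample.

Finally, if $b,p,g$ share an exponent $\beta\ge d/4$, the best risk at each order $m\ge3$ is of order
$$N^{-1/2}+n^{-1/2-m\beta/(d+2\beta)}.\tag{4}$$
The estimation bias bound of RLTV is $n^{-(m+1)\beta/(d+2\beta)}$, a product of $m+1$ nuisance errors. Thus exactly one of those factors can be improved to $n^{-1/2}$.

The closest upper bounds are those of RLTV, Robins et al. (2017) and Liu et al. (2017). The last paper removes the smoothness assumption on $g$ by inverting a Gram matrix computed from the training sample. That method cannot reach the root-$N$ rate when $at<1/2$, and its bias bound calls for a diverging order as $at\downarrow1/2$. Zhang, Liu and Zhang (2026) discuss orders near $\log N$ for other treatment parameters. Estimating different factors on different subsamples goes back to Newey and Robins (2018). McClean et al. (2024) use that device for the expected conditional covariance when $n\asymp N$.

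We know of no earlier lower bound on the order. McGrath and Mukherjee (2022) prove lower bounds for particular first order estimators. Balakrishnan, Kennedy and Wasserman (2023) restrict what is known about the nuisance functions, but not the estimator. Minimax lower bounds under rough design, such as that of Aronow and Lopatto (2026), concern problems in which no estimator is root-$N$ consistent.

Several of our tools are borrowed. Splitting a functional over resolutions and discarding selected terms appears in Kerkyacharian and Picard (1996) and in Section 4.1 of RLTV (2016). Polynomial approximation of an inverse Gram matrix is used by Kong and Valiant (2018). Our priors combine the paired signs of Robins et al. (2009) with moment matching as in Lepski, Nemirovski and Spokoiny (1999); Aronow and Lopatto also match moments in sparsely occupied cells. We analyze the priors with a version of the low-degree likelihood ratio (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019) in which the degree is limited in only one of the two samples.

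Section 2 defines the functionals and the order of an estimator. Section 3 constructs the estimators, Section 4 gives the lower bounds, and Section 5 derives (2)–(4). Longer proofs are in the Appendix.

Some comments on scope are needed. The upper bounds hold for the whole doubly robust class with bounded data. The lower bounds are proved for its two standard members. Smoothness exponents and bounds are treated as known. We do not determine the additive constant in (2), so when $a\ge1/(2t)$ we show only that $m^*$ is bounded.

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants never depend on $n$, $N$ or the law of the data.

## 2 Estimators of Order $m$ for a Class of Doubly Robust Functionals

### 2.1 The functionals

Let $H(\beta,C)$ contain the functions on $[0,1]^d$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $C$, those of top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C$. We make the following assumptions.

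**Ai)** The observation $O$ contains a covariate $X\in[0,1]^d$ with uniformly bounded density. There are known bounded statistics $H_g,H_u,H_v$ such that, for bounded $\phi$,
$$E[H_g\phi(X)]=\int\phi g,\qquad E[H_u\phi(X)]=\int\phi u,\qquad E[H_v\phi(X)]=\int\phi v,$$
where $u=bg$ and $v=pg$. The target is $\psi=\int bpg=\int uv/g$.

**Aii)** $b\in H(\beta_b,C_b)$ and $p\in H(\beta_p,C_p)$, with $\beta_b,\beta_p>0$.

**Aiii)** $0<g_-\le g\le g_+$. If $\beta_g>0$, also $g\in H(\beta_g,C_g)$. The value $\beta_g=0$ means that nothing more is assumed.

In the notation of RLTV, $(H_g,H_u,H_v)=\pm(H_1,-H_3,-H_2)$. Their functional is $E[H_4]\mp\psi$, and a sample mean estimates $E[H_4]$.

**Example 1: Missing at Random.** Here $O=(X,A,AY)$ with $A,Y$ binary, and $(H_g,H_u,H_v)=(A,AY,1)$.

**Example 2: Expected Conditional Covariance.** Here $O=(X,A,Y)$ with $A,Y$ binary, and $(H_g,H_u,H_v)=(1,Y,A)$. Then $E[\mathrm{Cov}(A,Y\mid X)]=E[AY]-\psi$.

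Lower bounds use one more assumption.

**Aiv)** The model consists of all laws in Example 1, or all laws in Example 2, that satisfy Aii) and Aiii). It contains a law with constant $b=1/2$, $p=p_0$, $g=g_0$, under which these restrictions hold strictly and every value of the discrete part of $O$ has positive probability.

### 2.2 The order of an estimator

Let $\mathcal D$ be a training sample of size $n\le N$, independent of the analysis sample $O_1,\dots,O_N$.

**Definition 1.** An *estimator of order $m$* has the form
$$\widehat\psi=\frac{(N-m)!}{N!}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\mathcal K(\mathcal D;O_{i_1},\dots,O_{i_m}),$$
where $\mathcal K$ is any kernel that is square integrable under each law in the model. It may depend on $n$ and $N$. Let $R_m$ be the minimax root mean squared error over these estimators. For $n=\lceil N^a\rceil$, let $m^*(a)$ be the least fixed $m\ge1$ with $R_m=O(N^{-1/2})$.

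The higher order estimators of $\psi$ in RLTV and in Liu et al. (2017) have this form.

We will split each sample into a fixed number of folds of comparable size. Suppose we multiply U-statistics of orders $m_1,m_2,\dots$ from distinct analysis folds. Averaging the product over permutations of the analysis sample gives an estimator of order $\sum m_i$. By Jensen's inequality, applying this average to a sum of such products does not increase its risk. We leave this step implicit.

## 3 Truncated Parameters and Estimators of Low Order

### 3.1 Increments of the truncated parameter

A *level* is a number $k\in\{1,2^d,2^{2d},\dots\}$. It indexes the partition of $[0,1]^d$ into $k$ equal cubes. Let $\ell=\lceil\max(\beta_b,\beta_p)\rceil-1$ and $q=\binom{\ell+d}{d}$. Let $\mathcal V_k$ be the piecewise polynomials of degree at most $\ell$ at level $k$, and $\Pi^g_k$ the projection onto $\mathcal V_k$ in $L_2(g)$. The truncated parameter $\widetilde\psi_k=\int(\Pi_k^gb)(\Pi_k^gp)g$ satisfies
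$$|\psi-\widetilde\psi_k|=\Big|\int(b-\Pi^g_kb)(p-\Pi^g_kp)g\Big|\lesssim k^{-t}.$$

Let $z=(z_0,z_1)$ be a Lebesgue-orthonormal basis of $\mathcal V_{2^d}$ whose first block $z_0$ spans $\mathcal V_1$. For a cube $c$ at level $k$, let $g_c,u_c,v_c$ be the restrictions of $g,u,v$ to $c$, rescaled to the unit cube. Define
$$\Sigma_c=\int zz^Tg_c,\qquad U_c=\int zu_c,\qquad V_c=\int zv_c.$$
The vector $M_c=(\Sigma_c,U_c,V_c)$ is the mean of a known function of $O$ that is $O(k)$ and vanishes unless $X\in c$.

The matrix $\Sigma_c$ belongs to $\mathcal M=\{\int zz^Th:g_-\le h\le g_+\}$. This compact convex set has nonempty interior in the span of the matrices $z(x)z(x)^T$, and we regard $\Sigma$ as a variable in that span. All eigenvalues of matrices in $\mathcal M$ lie in $[g_-,g_+]$. With the subscript $0$ for the block of $z_0$, put
$$B=\det(\Sigma_{00})U-\Sigma_{\cdot0}\,\mathrm{adj}(\Sigma_{00})U_0,\qquad W(\Sigma)=\det(\Sigma_{00})^{-2}\,\Sigma^{-1}.$$
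Define $P$ like $B$, with $V$ in place of $U$.

**Lemma 2.** *$B_c$ and $P_c$ are polynomials of degree $q+1$ in $M_c$, with $\|B_c\|\lesssim k^{-s_b}$ and $\|P_c\|\lesssim k^{-s_p}$. Moreover*
$$\widetilde\psi_{2^dk}-\widetilde\psi_k=k^{-1}\sum_cB_c^TW(\Sigma_c)P_c.\tag{5}$$

**Proof.** We have $B_c/\det\Sigma_{c,00}=\int z\,(b-\Pi^g_kb)_c\,g_c$, which gives the bound. Multiplying this vector by $\Sigma_c^{-1}$ gives the coefficients of $\Pi^g_{2^dk}b-\Pi^g_kb$ on $c$. The same holds for $p$. By orthogonality, the $L_2(g)$ inner product of these two differences is the left side of (5). ∎

The initial term $\widetilde\psi_1=U_0^T\Sigma_{00}^{-1}V_0$ has the same form, with $(U_0,\Sigma_{00}^{-1},V_0)$ in place of $(B,W,P)$. Every argument below applies to it, and we include it tacitly at level $1$.

Formula (5) isolates the small factor $k^{-t}$ in polynomials of fixed degree. Only $W$ has to be approximated.

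### 3.2 The basic estimator and its variance

Say that a random field $Z(x)$, $x\in[0,1]^d$, has *type $(\kappa,n)$* if its covariance function $\Gamma$ satisfies
$$\sup|\Gamma|\lesssim\kappa/n,\qquad \sup_x\int|\Gamma(x,x')|\,dx'\lesssim1/n.$$
A family indexed by cubes is viewed as a piecewise constant field. The following lemma is proved in the Appendix.

**Lemma 3.** *(i) Let $Z_1,\dots,Z_j$ be a fixed number of independent fields with types $(\kappa_i,n_i)$ and means $\mu_i$. For a bounded nonrandom function $\lambda$,*
$$\mathrm{Var}\int\lambda\prod_iZ_i\ \lesssim\sum_{I\ne\emptyset}\frac1{\max_{i\in I}\kappa_i}\prod_{i\in I}\frac{\kappa_i}{n_i}\int\prod_{i\notin I}\mu_i^2 .$$

*(ii) If $|f_x|\lesssim\kappa$, $E|f_x(O)|\lesssim1$ and $\sup_o\int|f_x(o)|dx\lesssim1$, then the average of $f_x(O)$ over $n$ observations has type $(\kappa,n)$.*

*(iii) For cubes at level $k$, let $F_c$ be polynomials of degree at most $j\le N/2$ with*
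$$\|\nabla F_c(M_c)\|\le C,\qquad\|\nabla^iF_c(M_c)\|\le(Cj^2)^i\quad(i\ge2).\tag{6}$$
*If $j^8k\lesssim N$, the unbiased U-statistics for $F_c(M_c)$ based on $N$ observations form a field of type $(k,N)$, uniformly in $j$.*

For each cube at each level $k\le K$, use the training sample to choose a matrix polynomial $W_c$ of degree at most $m'$. We require that $W_c(\Sigma_c)$ be uniformly bounded, that (6) hold with $j=m'$, and that $m'^8K\lesssim N$. On three analysis folds, compute the unbiased U-statistics $\widehat B_c,\widehat W_c,\widehat P_c$ for $B_c,W_c(\Sigma_c),P_c$. The *basic estimator* is
$$\widehat\psi=\sum_{k\le K}k^{-1}\sum_c\widehat B_c^T\widehat W_c\widehat P_c .$$
Its order is $m'+2q+2$.

**Theorem 4.** *Given the training sample, the basic estimator satisfies*
$$\mathrm{sd}(\widehat\psi)\lesssim N^{-1/2}\sum_{k\le K}\big(k^{-s_b}+k^{-s_p}+\sqrt{k/N}\big)\lesssim N^{-1/2},\tag{7}$$
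$$|E\widehat\psi-\psi|\lesssim K^{-t}+\sum_{k\le K}k^{-1-t}\sum_c\|W_c(\Sigma_c)-W(\Sigma_c)\|.\tag{8}$$

**Proof.** The three fields at level $k$ have type $(k,N)$. Apply Lemma 3(i) at each level and add the standard deviations to get (7). Lemma 2 gives (8). ∎

**Corollary 5.** *Let $m_0=2q+2+\lceil2t\rceil$. For every $\beta_g\ge0$, $R_{m_0}\lesssim N^{-1/2}+n^{-t}$.*

**Proof.** Take $K\asymp n$. Let $\widehat\Sigma_c$ be the point of $\mathcal M$ nearest to the empirical estimate of $\Sigma_c$ from the training sample. Rosenthal's inequality gives $E\|\widehat\Sigma_c-\Sigma_c\|^j\lesssim(k/n)^{j/2}$ for $k\lesssim n$ and fixed $j\ge2$. Let $W_c$ be the Taylor polynomial of $W$ at $\widehat\Sigma_c$ of degree $m'=\lceil2t\rceil$. The sum in (8) then has root mean square $\lesssim\sum_{k\le K}k^{-t}(k/n)^{(m'+1)/2}\lesssim n^{-t}$. ∎

Above level $n$, the training sample says almost nothing about a rough $g$. There we use a uniform approximation, proved in the Appendix.

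**Lemma 6.** *For each $\rho_1\in(\rho,1)$ there are polynomials $W^{(j)}$ of degree at most $j$ that satisfy (6) on $\mathcal M$ and have $\sup_{\mathcal M}\|W^{(j)}-W\|\lesssim\rho_1^j$, uniformly in $j$.*

### 3.3 More efficient use of the training sample

**Motivation.** A Taylor term of degree $j>m'$ is out of reach of the analysis sample. Its surplus $j-m'$ factors can nevertheless be estimated on fresh training folds, at no cost in order. A training factor at resolution $\kappa$ multiplies the variance by $\kappa/n$. We therefore split each factor by resolution and give the finest pieces to the analysis sample. The trade-off between the number of surplus factors and their resolution produces the square root in (2).

**The estimator.** Assume $t>1/2$, $\gamma>0$ and $0<a\le1/(2t)$. Put
$$C_1=\lceil14+24t\rceil,\qquad m'=\lceil\max(L,0)\rceil+C_1,\qquad S'=(1+2\gamma)S.$$
Take levels $k_g\asymp n^{1/(1+2\gamma)}$ and $K\asymp N^{1-\eta}$, where $\eta>0$ and $t(1-\eta)>1/2$. Note that $k_g^{S'}\asymp N^{1/2}$.

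Let $\Pi_\kappa$ be the Lebesgue projection onto piecewise polynomials of degree $\lceil\beta_g\rceil-1$ at level $\kappa$. On an initial training fold, compute the empirical estimate of $\Pi_{k_g}g$, and truncate it to $[g_-,g_+]$ to obtain $\widehat g$.

At a *coarse* level $k\le k_g$, compute $\widehat\Sigma_c$ from this fold as in Corollary 5, and put $E_{c,k}=\Sigma_c-\widehat\Sigma_c$.

At a *fine* level $k>k_g$, put $\widehat\Sigma_c=\int zz^T\widehat g_c$. Write $g-\widehat g=\sum_{k_g\le\kappa\le k}e_\kappa$, where
$$e_{k_g}=\Pi_{k_g}g-\widehat g,\qquad e_\kappa=\Pi_\kappa g-\Pi_{\kappa/2^d}g\quad(k_g<\kappa<k),\qquad e_k=g-\Pi_{k/2^d}g.$$
Then $\Sigma_c-\widehat\Sigma_c=\sum_\kappa E_{c,\kappa}$, with $E_{c,\kappa}=\int zz^T(e_\kappa)_c$.

The kernel of $\Pi_\kappa$ is $O(\kappa)$ and vanishes unless both arguments lie in one cube of level $\kappa$. So, given the initial fold, each entry of $E_{c,\kappa}$ is a known quantity plus a mean of the kind in Lemma 3(ii). It has an unbiased estimator of type $(\kappa,N)$ on an analysis fold, and of type $(\kappa,n)$ on a training fold.

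In (5), expand $W$ at $\widehat\Sigma_c$ to a fixed degree $J\ge m'$ with $k_g^{-\gamma J}\lesssim1/N$. Use the basic estimator for the part of degree at most $m'$. The remaining part is a sum of $O((\log N)^{J+1})$ terms
$$k^{-1}\sum_c\lambda_cB_cP_c\prod_{i=1}^jE_{c,\kappa_i},\qquad m'<j\le J,\quad\kappa_1\ge\dots\ge\kappa_j.\tag{9}$$
Here $B,P,E$ stand for scalar entries, and the $\lambda_c$ are bounded functions of the initial fold.

Retain every coarse term. Retain a fine term if and only if
$$k^t\prod_{i=1}^j\kappa_i^\gamma\le k_g^{S'+\epsilon},\tag{10}$$
where $\epsilon>0$ is small. In a retained term, estimate $B_c$, $P_c$ and the first $m'$ factors $E$ on distinct analysis folds. Estimate the other factors on distinct new training folds. Add these estimates to the basic estimator.

**Theorem 7.** *Under Ai)–Aiii), for sufficiently small $\epsilon$, this estimator has order $m'+2q+2$ and root mean squared error $O(N^{-1/2})$.*

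The proof is in the Appendix.

## 4 Lower Bounds for Every Kernel

Assume Aiv). Varying the constant $b$ by $N^{-1/2}$ shows, by the two-point method, that $R_m\gtrsim N^{-1/2}$ for all $m$. Sharper bounds come from the following submodel.

Fix smooth functions $\chi\ne0$ and $\varphi$ with compact support in the open unit cube. Let $\int\chi=\int\varphi=0$, let $\varphi=1$ on the support of $\chi$, and let $-\eta_0\le\varphi\le1$. Take $\eta_0$ so small that $g_0+\tau\varphi\in[g_-,g_+]$ whenever $g_0+\tau\in[g_-,g_+]$. Let $\chi^c,\varphi^c$ be their copies on a cube $c$ of level $k$.

Give each cube a number $\tau_c$ and signs $\omega_c,\omega_c'$. On $c$, let $O$ have density
$$(g_0+\tau_c\varphi^c)\,w_0+\delta_b\omega_c\chi^c\,w_b+\delta_p\omega'_c\chi^c\,w_p\tag{11}$$
with respect to Lebesgue measure times counting measure. In Example 1, order the outcomes as $A=0$, $(A,Y)=(1,1)$, $(A,Y)=(1,0)$, and take
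$$w_0=(p_0-1,\tfrac12,\tfrac12),\qquad w_b=(0,1,-1),\qquad w_p=(1,0,0).$$
In Example 2, take $w_0=\frac14$, $w_b=Y-\frac12$ and $w_p=A-\frac12$. In both examples, on $c$,
$$g=g_0+\tau_c\varphi^c,\qquad b=\frac12+\frac{\delta_b\omega_c\chi^c}{g_0+\tau_c},\qquad p=p_0+\frac{\delta_p\omega'_c\chi^c}{g_0+\tau_c}.$$
It follows that
$$\psi=\frac{p_0g_0}2+\alpha\sum_c\frac{\omega_c\omega_c'}{g_0+\tau_c},\qquad\alpha=\frac{\delta_b\delta_p}{k}\int\chi^2.\tag{12}$$

For a small constant $c_0$, these laws belong to the model provided $\delta_b\le c_0k^{-s_b}$, $\delta_p\le c_0k^{-s_p}$, $g_0+\tau_c\in[g_-,g_+]$ and, if $\gamma>0$, $|\tau_c|\le c_0k^{-\gamma}$.

The density (11) is affine in the parameters. Given the training sample, the mean of an estimator of order $m$ is therefore a polynomial of degree at most $m$ in them. The functional (12) is not a polynomial. The next theorem, proved in the Appendix, measures how much of this discrepancy survives training.

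**Theorem 8.** *Assume Aiv).*

*(i) Let $\gamma>0$, let $m$ be fixed, and let $k\le n$ be a level. With $\epsilon_k(s)=\min\{k^{-s},\sqrt{k/n}\}$,*
$$R_m\gtrsim k^{-1/2}\,\epsilon_k(s_b)\,\epsilon_k(s_p)\,\epsilon_k(\gamma)^{m-1}.$$

*(ii) Let $\gamma=0$. For each $\eta>0$, uniformly in $m$,*
$$R_m\gtrsim n^{-t(1+\eta)}\rho^m.$$

*(iii) Let $t>1/2$, $\gamma>0$ and $0<a\le1/(2t)$. Fix $m$ and an integer $r$ with $2\le r\le\sigma/\gamma$. Then, for large $N$,*
$$R_m\gtrsim n^{-x\{t+(m+r)\gamma\}}\quad\text{for each}\quad x>x_0=\frac{r+2\sigma-1}{(1+2\gamma)r-1}.$$

Parts (i) and (ii) hold however large the analysis sample is.

## 5 The Least Order and Minimaxity

**The Least Order with $g$ in a Hölder Ball.**

**Theorem 9.** *Assume Aiv) and $t>1/2$. There is a constant $C$, depending only on $d,\beta_b,\beta_p$, such that*
$$|m^*(a)-\max(L,0)|\le C\qquad\text{for all }\beta_g>0,\quad 0<a\le1/(2t).$$
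*If $1/(2t)\le a\le1$, then $m^*(a)\le m_0$ for all $\beta_g\ge0$.*

**Proof.** The upper bounds are Theorem 7 and Corollary 5. For the lower bound, put $L_0=(S'-t)/\gamma$ and $r_0=\sqrt{2\sigma S/\gamma}$, so that $L=L_0-\min\{1/(2\gamma),2r_0\}$. Since $S\ge t$,
$$\sigma=\min\{\tfrac12,\ S-s_b,\ S-s_p,\ 2S-t-\tfrac12\}\ge\min\{\tfrac12,s_b,s_p,t-\tfrac12\}>0.$$
Also, $\sigma<1/2$ implies $S<1/2+t$.

Suppose $R_m=O(N^{-1/2})$. Apply Theorem 8(i) at $k=k_g$, where $\epsilon_k(\gamma)\asymp k^{-\gamma}$ and $\epsilon_k(s)\gtrsim k^{-s-\gamma}$. It gives $\frac12+t+(m+1)\gamma\ge S'$, that is,
$$m\ge L_0-1/(2\gamma)-1.\tag{13}$$

Let $r=\lceil r_0\rceil+1$. If $r\le\sigma/\gamma$, Theorem 8(iii) gives
$$t+(m+r)\gamma\ge\frac S{x_0}\ge S'-\frac{2\sigma S}{r+2\sigma-1}\ge S'-\gamma r_0.$$
Thus $m\ge L_0-2r_0-2$, and with (13) we get $m\ge L-2$.

If $r>\sigma/\gamma$, then $\sigma/\gamma<r_0+2$. When $\sigma=1/2$, this and (13) give $m\ge L-3$. When $\sigma<1/2$, we have $\sigma/\gamma<\sqrt{(1/2+t)/\gamma}+2$. This bounds $1/\gamma$ in terms of $s_b,s_p$, so (13) gives $m\ge L-C$. ∎

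**The Least Order with No Smoothness of $g$.** The next theorem gives (3).

**Theorem 10.** *Assume Aiv), $t>1/2$, $\beta_g=0$ and $0\le a\le1$. Let $m\ge m_0$ depend on $N$, with $m/\log N\to\mu<\infty$. Then*
$$\frac{\log R_m}{\log N}\to-\min\Big\{\frac12,\ at+\mu\log\frac1\rho\Big\}.$$
*If $at+\mu\log(1/\rho)>1/2$, then $R_m\asymp N^{-1/2}$.*

**Proof.** The lower bounds are Theorem 8(ii) and $R_m\gtrsim N^{-1/2}$. If $\mu=0$, the upper bound is Corollary 5.

If $\mu>0$, use the basic estimator with $K\asymp N^{1-\eta}$, where $t(1-\eta)>1/2$. At levels $k<n^{1-\eta}$, use Taylor polynomials as in Corollary 5. A large enough fixed degree makes their contribution to (8) $o(N^{-1/2})$ in root mean square. At the other levels, use Lemma 6 with $j=m-2q-2$. Theorem 4 gives
$$R_m\lesssim N^{-1/2}+n^{-t(1-\eta)}\rho_1^m.$$
Take $\eta$ close to $0$ and $\rho_1$ close to $\rho$. ∎

**Minimaxity at Each Order with Equal Smoothness.** Here the additive constant can be removed.

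**Theorem 11.** *Assume Aiv) and $\beta_b=\beta_p=\beta_g=\beta\ge d/4$. Let $m\ge1$ be fixed with $4(m+1)\beta^2\ge d^2$, which holds for every $m\ge3$. Then, uniformly in $n\le N$ for large $N$,*
$$R_m\asymp N^{-1/2}+n^{-1/2-m\beta/(d+2\beta)}.$$
*The lower bound holds for every $m\ge1$. Consequently*
$$m^*(a)=\Big\lceil\frac{(1-a)(d+2\beta)}{2a\beta}\Big\rceil$$
*whenever the right side is at least $3$.*

The proof is in the Appendix.

**Remark 12 (Efficiency).** The estimator of Theorem 7 can be made asymptotically linear at no cost in order. Use a further training fold to obtain $\widehat b,\widehat p$ that lie in the Hölder balls and are consistent in supremum norm. Then
$$\psi=E[H_u\widehat p+H_v\widehat b-H_g\widehat b\widehat p]+\int(b-\widehat b)(p-\widehat p)g.$$
Estimate the expectation by a sample mean. Apply our estimator to the integral, with $H_u-\widehat bH_g$ and $H_v-\widehat pH_g$ in place of $H_u$ and $H_v$.

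Now $\|B_c\|\lesssim\min\{k^{-s_b},\|b-\widehat b\|_\infty\}$, and likewise for $P_c$. Since $K=o(N)$, the sum in (7) becomes $o_p(1)$. All other errors in the proof of Theorem 7 are $o(N^{-1/2})$. Hence the estimator has the usual influence function $H_up+H_vb-H_gbp-\psi$.

## 6 Appendix

**Proof (Lemma 3).** (i) Write $Z_i=\mu_i+(Z_i-\mu_i)$ and expand. Terms with different sets $I$ of centered factors are uncorrelated. Term $I$ has variance
$$\iint F(x)F(x')\prod_{i\in I}\Gamma_i(x,x')\,dx\,dx',\qquad F=\lambda\prod_{i\notin I}\mu_i.$$
Bound each $\Gamma_i$ by its supremum, except one with largest $\kappa_i$. Then use $2|F(x)F(x')|\le F(x)^2+F(x')^2$ and integrate the remaining covariance.

(ii) Use $n|\Gamma(x,x')|\le E|f_xf_{x'}|+E|f_x|\,E|f_{x'}|$.

(iii) Let $\Gamma_{cc'}$ be the cross-covariance of the one-observation estimates of $M_c$ and $M_{c'}$. Its norm is $O(k)$ if $c=c'$ and $O(1)$ otherwise. By the Hoeffding decomposition, the two U-statistics have covariance
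$$\sum_{i=1}^j\frac{(N-i)!}{i!\,N!}\big\langle\nabla^iF_c(M_c),\ \Gamma_{cc'}^{\otimes i}\nabla^iF_{c'}(M_{c'})\big\rangle .$$
The dimension of $M_c$ is fixed, so the absolute value is at most
$$\frac{C\|\Gamma_{cc'}\|}N+\sum_{i\ge2}\frac1{i!}\Big(\frac{Cj^4\|\Gamma_{cc'}\|}N\Big)^i\lesssim\frac{\|\Gamma_{cc'}\|}N.\qquad∎$$

**Proof (Lemma 6).** The symmetric matrix $G=\{(g_++g_-)I-2\Sigma\}/(g_+-g_-)$ has norm at most one on $\mathcal M$. For complex $y$, put
$$\Sigma(y)=\frac{g_+-g_-}{4\rho}\{(1+y^2)I-2yG\}.$$
Then $\Sigma(\rho)=\Sigma$. The matrix in braces and its $00$ block are normal, with eigenvalues of the form $(1-ye^{\mathrm i\theta})(1-ye^{-\mathrm i\theta})$. Hence $W(\Sigma(y))$ is analytic on $|y|<1$, and is bounded on $|y|\le\rho/\rho_1$ uniformly over $\mathcal M$.

Its $i$th Taylor coefficient $F_i(\Sigma)$ is a polynomial of degree at most $i$, because each factor $G$ carries a factor $y$. Cauchy's estimate gives $\sup_{\mathcal M}\|\rho^iF_i\|\lesssim\rho_1^i$. Take $W^{(j)}=\sum_{i\le j}\rho^iF_i$.

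Markov's inequality on a convex body (Wilhelmsen, 1974) states that $\sup_{\mathcal M}\|\nabla F\|\le C_{\mathcal M}\,i^2\sup_{\mathcal M}|F|$ for polynomials $F$ of degree at most $i$. Applied termwise, it bounds $\nabla W^{(j)}$ by $C\sum_ii^2\rho_1^i$. Applied repeatedly to $W^{(j)}$, it gives the rest of (6). ∎

**Proof (Theorem 7).** Write $\lessapprox$ for an inequality up to a power of $\log N$.

*Step 1: Bias.* By Bernstein's inequality, outside an event for the initial fold whose probability is smaller than every power of $1/N$,
$$\|E_{c,k}\|\lessapprox\sqrt{k/n}\ \text{ at coarse levels},\qquad\|E_{c,\kappa}\|\lessapprox\kappa^{-\gamma}\ \text{ at fine levels}.$$
The estimator is bounded by a fixed power of $N$, so that event is negligible. We condition on an initial fold outside it.

The truncation bias and the Taylor remainder are $o(N^{-1/2})$. By (10), each discarded term is $\lessapprox N^{-1/2}k_g^{-\epsilon}$. Everything else is estimated without bias, and (7) controls the variance of the basic estimator.

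There are only polylogarithmically many terms (9). It therefore suffices to show that, for each retained term, every summand in Lemma 3(i) is $\lessapprox N^{-1-\epsilon'}$ for a fixed $\epsilon'>0$.

*Step 2: Preliminary inequalities.* Put $D=S'-t-m'\gamma$. By the choice of $m'$,
$$D+C_1\gamma\le\min\{\tfrac12,\sqrt{8\sigma S\gamma}\}.\tag{14}$$
This implies $D<\sigma$. The claim is clear if $\sigma=1/2$. Otherwise $S<1/2+t$, and $\sqrt{8\sigma S\gamma}\le\sigma+2S\gamma<\sigma+C_1\gamma$.

At level $k=k_g^{1+\upsilon}$, the factors $B$ and $P$ together contribute to a standard deviation at most a constant times
$$\prod_{s=s_b,s_p}\max\{k^{-s},\sqrt{k/N}\}\asymp k_g^{-t(1+\upsilon)+\Phi(\upsilon)},\qquad\Phi(\upsilon)=\sum_{s=s_b,s_p}\big\{(\tfrac12+s)(1+\upsilon)-S'\big\}_+ .$$
For $\upsilon\ge0$ we have $\Phi(\upsilon)\le\frac12-\sigma+(1+t)\upsilon$. Take $\epsilon<\min\{\gamma,t-\frac12\}$.

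*Step 3: Reduction of the set $I$.* Suppose $I$ contains no training factor. Its summand is then $\lessapprox N^{-1}k_g^{-2\gamma}$, because all $\kappa_i/N\lesssim1$ and the mean of a training factor is $\lessapprox k_g^{-\gamma}$.

Otherwise, bound the means of the training factors outside $I$ by a constant and delete those factors. This preserves both (10) and the ordering in (9). So we may assume that $I$ contains all $r=j-m'\ge1$ training factors.

*Step 4: Coarse terms.* The square root of the summand is
$$\lessapprox n^{-1/2}(k/n)^{m'/2}\prod_{s=s_b,s_p}\max\{k^{-s},\sqrt{k/N}\}.$$
This is nondecreasing in $k$, since $m'\ge2t$. At $k=k_g$ it is $\lesssim N^{-1/2}k_g^{D-\sigma-\gamma}$, which suffices.

*Step 5: Fine terms.* Write
$$k=k_g^{1+\upsilon},\qquad\kappa_{m'+1}=k_g^{1+\xi},\qquad\prod_{i>m'}\kappa_i=k_g^{r+\zeta}.$$
Then $0\le\xi\le\upsilon$ and $0\le\zeta\le r\xi$. Condition (10) implies
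$$y:=t\upsilon+m'\gamma\xi+\gamma(r+\zeta)\le D+\epsilon.$$
As $y\ge\gamma>\epsilon$, no fine term is retained when $D\le0$. So assume $D>0$, and reduce $\epsilon$ so that $D+\epsilon<1/2$.

Condition (10) also gives $\kappa_1^{t+\gamma}\le k_g^{S'+\epsilon}$, and hence $\kappa_1^{1+2\gamma}\lesssim N$. Thus $\kappa_i/N\lesssim\kappa_i^{-2\gamma}$. Each of the first $m'$ factors $E$ therefore contributes $\lessapprox\kappa_{m'+1}^{-\gamma}$ to the standard deviation, whether or not it belongs to $I$. The square root of the summand is
$$\lessapprox\kappa_{m'+1}^{-1/2-m'\gamma}\prod_{i>m'}(\kappa_i/n)^{1/2}\,k_g^{-t(1+\upsilon)+\Phi(\upsilon)}\asymp N^{-1/2}k_g^{\mathcal E},$$
where
$$\mathcal E=D-y-\tfrac12-\tfrac\xi2+(\tfrac12+\gamma)\zeta+\Phi(\upsilon).$$

We bound the last two terms. First,
$$y\ge(S'-D)\xi+\gamma r\ge2\sqrt{(S'-D)\gamma\zeta},\qquad S'-D\ge(1+2\gamma)(S-D)>0.$$
Therefore $(\frac12+\gamma)\zeta\le y^2/\{8\gamma(S-D)\}$.

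Second, let $\iota=1$ if $S<1+2t$ and $\iota=0$ otherwise. Then $\Phi(\upsilon)\le\frac12-\sigma+3\iota y$. For $\iota=1$, this follows from $(1+t)\upsilon\le3y$. For $\iota=0$, we have $\upsilon\le y/t<1$, so $\Phi(\upsilon)=0$. Consequently
$$\mathcal E\le G(y):=D-\sigma+(3\iota-1)y+\frac{y^2}{8\gamma(S-D)}.$$

The function $G$ is convex, and $G(0)=D-\sigma<0$. The inequality $G(D)<0$ is equivalent to
$$D^2+24\iota\gamma(S-D)D+8\gamma\sigma D<8\gamma\sigma S.$$
The left side is at most $D^2+2C_1\gamma D<(D+C_1\gamma)^2$, so (14) proves it. Hence, for small $\epsilon$, $G$ is bounded above by a negative constant on $[0,D+\epsilon]$. ∎

**Proof (Theorem 8).** We need a law $\nu$ for $\tau$ and a function $h$, with $|h|\le1$, that is orthogonal in $L_2(\nu)$ to all polynomials of degree less than a given $j$.

If $\gamma>0$, let $\tau=i\delta_g/j$, where $i$ is Binomial$(j,\frac12)$, and let $h=(-1)^i$. For $j=0$, take $\tau=0$ and $h=1$. The formula for the $j$th finite difference of $1/x$ gives
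$$\int\frac{h\,d\nu}{g_0+\tau}\asymp\delta_g^j\qquad\text{for fixed }j.\tag{15}$$

If $\gamma=0$, let $g_0+\tau=\frac12(g_++g_-)-\frac12(g_+-g_-)\cos\phi$, where $\phi$ is uniform on $[0,\pi]$, and let $h=\cos j\phi$. The Fourier series of the Poisson kernel gives
$$\int\frac{h\,d\nu}{g_0+\tau}=\frac{\rho^j}{\sqrt{g_+g_-}}.\tag{16}$$

Write $\theta_c=(\tau_c,\omega_c,\omega'_c)$. Under the prior $\pi_0$, all coordinates are independent, $\tau_c\sim\nu$, and the signs are uniform. Let $\widehat\psi$ have order $m$ and maximal root mean squared error $R$.

*Part (i).* Take $j=m-1$ and $(\delta_b,\delta_p,\delta_g)=c_0(\epsilon_k(s_b),\epsilon_k(s_p),\epsilon_k(\gamma))$. The function $Q=E_\theta[\widehat\psi\mid\mathcal D]$ is a polynomial of total degree at most $m$ in $\theta$, and $E(Q-\psi)^2\le R^2$.

The posterior given $\mathcal D$ is a product over cubes. Bessel's inequality therefore gives
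$$E[(Q-\psi)^2\mid\mathcal D]\ge\sum_c\mathrm{Var}\{E[Q-\psi\mid\theta_c,\mathcal D]\mid\mathcal D\}.$$
The $c$th summand is at least the squared posterior $L_2$ distance from $\alpha\omega_c\omega'_c/(g_0+\tau_c)$ to the polynomials of total degree at most $m$ in $\theta_c$.

Under the prior, $h(\tau_c)\omega_c\omega_c'$ is orthogonal to those polynomials. Indeed, a monomial that is odd in both signs has degree at most $m-2$ in $\tau_c$. By (15), the prior distance is $\gtrsim\alpha\delta_g^{m-1}$.

Each cube has probability $1/k$ for every $\theta$. Given that $c$ contains $n_c$ training observations, let $f_{\theta_c}$ be their joint density. The expected squared posterior distance is at least the squared prior distance times $\int\min_{\theta_c}f_{\theta_c}$.

There are $4m$ values of $\theta_c$. By subadditivity of squared Hellinger distance, each $f_{\theta_c}$ is within $Cc_0\sqrt{n_ck/n}$ of the unperturbed density in total variation. Since $En_c=n/k$, a small $c_0$ gives $E\int\min_{\theta_c}f_{\theta_c}\ge1/2$. Thus $R^2\gtrsim k\alpha^2\delta_g^{2(m-1)}$, which is (i).

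*A comparison inequality for parts (ii) and (iii).* Take $j=m+r$, $\delta_b=c_0k^{-s_b}$, $\delta_p=c_0k^{-s_p}$ and, if $\gamma>0$, $\delta_g=c_0k^{-\gamma}$. Define a second prior by
$$\frac{d\pi_1}{d\pi_0}=\prod_c\{1+h(\tau_c)\omega_c\omega_c'\}.$$
Let $E_0,E_1$ denote joint expectations under the two priors. By (12),
$$\Delta:=E_1\psi-E_0\psi=k\alpha\int\frac{h\,d\nu}{g_0+\tau}.$$

Split (11) into three nonnegative pieces:
$$(g_0-\tfrac{g_-}2+\tau_c\varphi^c)w_0,\qquad\tfrac{g_-}4w_0+\delta_b\omega_c\chi^cw_b,\qquad\tfrac{g_-}4w_0+\delta_p\omega_c'\chi^cw_p.$$
Give each observation a latent label $0$, $b$ or $p$ accordingly. The mass of each piece in each cube is free of $\theta$. Hence the list $\mathcal C$ of the cubes and labels of all $n+N$ observations is independent of $\theta$. Given $\mathcal C$, an observation in $c$ with label $0$, $b$ or $p$ has a density that is affine in $\tau_c$, $\omega_c$ or $\omega'_c$ respectively, and depends on no other parameter.

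Let $Q$ be the conditional mean of $\widehat\psi$ given $\theta$, $\mathcal C$, $\mathcal D$ and the analysis observations with labels $b$ and $p$. Then $E_i(Q-\psi)^2\le R^2$ for $i=0,1$. Only analysis observations with label $0$ have been integrated out. So $Q$ is a polynomial of degree at most $m$ in $\tau$, with coefficients that depend only on $\mathcal C$ and the observations conditioned on.

Fix $\mathcal C$ and work in $L_2$ under $E_0$. For each cube define three closed subspaces:

- $\mathcal H_c^0$ is generated by polynomials of degree at most $m$ in $\tau_c$, with coefficients that are functions of the cube's training observations with label $0$.
- $\mathcal H_c^b$ consists of the functions of the cube's observations with label $b$.
- $\mathcal H_c^p$ consists of the functions of the cube's observations with label $p$.

We say that the signs are *revealed* if we enlarge the last two spaces by allowing dependence on $\omega_c$ and $\omega'_c$ respectively.

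In either version, the underlying groups of variables are independent, and $Q$ lies in the tensor product $\mathcal H$ of all these spaces. The projection of $d\pi_1/d\pi_0$ onto $\mathcal H$ is $\prod_c(1+\bar h_c\bar\omega_c\bar\omega_c')$, where bars denote projections onto the respective factors. Each product $\bar h_c\bar\omega_c\bar\omega'_c$ has mean zero. Thus the projection has squared norm $\prod_c(1+\vartheta_c)$, where
$$\vartheta_c=\|\bar h_c\|^2\,\|\bar\omega_c\|^2\,\|\bar\omega'_c\|^2.$$

Let $F(\theta)\in\mathcal H$ satisfy $E_1F=E_0F$. If $\sum_c\vartheta_c\le\varepsilon$, the Cauchy–Schwarz inequality gives
$$|E_1[Q-F\mid\mathcal C]-E_0[Q-F\mid\mathcal C]|\le\sqrt{e^\varepsilon-1}\,\Big\{E_0[(Q-\psi)^2\mid\mathcal C]^{1/2}+\mathrm{sd}_0(\psi-F)\Big\}.$$
The difference on the left differs from $\Delta$ by at most $\sum_{i=0,1}E_i[|Q-\psi|\mid\mathcal C]$. If $\Pr(\sum_c\vartheta_c\le\varepsilon)\ge1/2$, averaging over that event yields
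$$|\Delta|\le4R+\sqrt{e^\varepsilon-1}\,\{2R+\mathrm{sd}_0(\psi-F)\}.\tag{17}$$

Now let $n_c$ count the training observations in $c$ with label $0$. Their likelihood relative to $\tau_c=0$ is $\Lambda=\prod_{i\le n_c}(1+\tau_cy_i)$, with bounded $y_i$. If $n_c<r$, the product of $\Lambda$ with a polynomial of degree at most $m$ is orthogonal to $h$. Hence
$$\bar h_c=0\quad\text{when }n_c<r.\tag{18}$$

*Part (ii).* Take $n^{1+\eta}\le k\le2^dn^{1+\eta}$ and $r=\lceil1/\eta\rceil+2$. The probability that some $n_c\ge r$ is at most $k(n/k)^r/r!\le1/2$. So (17) holds with $\varepsilon=0$ and $F=0$. By (16), $R\gtrsim k^{-t}\rho^{m+r}$, uniformly in $m$.

*Part (iii).* Take $k\asymp n^x$. The condition $r\le\sigma/\gamma$ gives $x_0\ge1$, so $k\ge n$ for large $n$.

Only the part of $\Lambda$ of degree at least $r$ contributes to the inner product of $h$ with an element of $\mathcal H_c^0$. That part is at most $2^{n_c}(C\delta_g)^r$ in absolute value, while $\Lambda\ge2^{-n_c}$. With (18), this gives $\|\bar h_c\|^2\lesssim16^{n_c}\delta_g^{2r}1(n_c\ge r)$. Therefore
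$$E\|\bar h_c\|^2\lesssim\delta_g^{2r}\sum_{i\ge r}\frac{(16n/k)^i}{i!}\lesssim(nk^{-1-2\gamma})^r.\tag{19}$$
By (15), $\Delta\asymp k^{-t-(m+r)\gamma}$. It remains to show that $\Delta\lesssim R$.

Suppose first that $\sigma=1/2$. Reveal the signs. By (19) and $x>x_0$, $E\sum_c\vartheta_c\to0$, so (17) holds with $\varepsilon\to0$. Let $F=\alpha\sum_c\omega_c\omega_c'T_m(\tau_c)$, where $T_m$ is the Taylor polynomial of $1/(g_0+\tau)$ at zero of degree $m$. Then $F\in\mathcal H$ and $E_1F=E_0F=0$. Moreover
$$\mathrm{sd}_0(\psi-F)\lesssim k^{-1/2-t-(m+1)\gamma}\lesssim\Delta,$$
because $r\gamma\le1/2$. So (17) gives $\Delta\lesssim R$.

Suppose next that $\sigma<1/2$. Do not reveal the signs, and take $F=0$. Let $N_c^b,N_c^p$ count the observations in $c$, from both samples, with labels $b,p$. If $f_\pm$ are the joint densities of the former under $\omega_c=\pm1$, then
$$\|\bar\omega_c\|^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\lesssim\min\{1,N_c^b\delta_b^2\}.$$
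The same bound holds for $\bar\omega'_c$, with $p$ in place of $b$.

Given $n_c$, the means of $N_c^b$ and $N_c^p$ are $O(N/k)$, and the mean of their product is $O(N^2/k^2)$. Using (19), $k\ge n$ and $N\asymp n^{2S}$, we obtain
$$E\sum_c\vartheta_c\lesssim k(nk^{-1-2\gamma})^r\prod_{s=s_b,s_p}\min\{1,Nk^{-1-2s}\}\lesssim n^{r+2\sigma-1-x\{(1+2\gamma)r-1\}}\to0.$$
In this case $S<1/2+t$, so $\mathrm{sd}_0(\psi)\lesssim k^{-1/2-t}\lesssim N^{-1/2}\lesssim R$. Again (17) gives $\Delta\lesssim R$. ∎

**Proof (Theorem 11).** Put $s=\beta/d$ and $\varepsilon_n=n^{-s/(1+2s)}$. Theorem 8(i) at $k\asymp n^{1/(1+2s)}$ gives $R_m\gtrsim n^{-1/2}\varepsilon_n^m$. With $R_m\gtrsim N^{-1/2}$, this is the lower bound.

For the upper bound, let $f=(g,u,v)$ and $T(f)=uv/g$. Both $f$ and $\nabla T(f)$ lie in fixed Hölder balls of exponent $\beta$. Take levels $\kappa\le K$ with $\kappa\asymp n$ and $K\asymp N$. By Taylor's theorem and orthogonality,
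$$\int T(\Pi_Kf)-\psi=\int\{\nabla T(f)-\Pi_K\nabla T(f)\}\cdot(\Pi_Kf-f)+O(K^{-2s})=O(N^{-1/2}).$$

On an initial training fold, compute the projection estimator of $f$ at level $\asymp n^{1/(1+2s)}$. Truncate its coordinates to their known ranges to obtain $\widehat f$. Rosenthal's inequality gives $E\int|\widehat f-f|^j\lesssim\varepsilon_n^j$ for each fixed $j\ge2$. Write
$$\Pi_Kf-\widehat f=\delta+e,\qquad\delta=\Pi_\kappa f-\widehat f,\qquad e=\Pi_Kf-\Pi_\kappa f.$$
Then $|e|\lesssim n^{-s}$ and $|\delta|\le|\widehat f-f|+Cn^{-s}$.

Expand $T(\Pi_Kf)$ at $\widehat f$ to a fixed degree, high enough that the integrated remainder has root mean square $O(n^{-1/2}\varepsilon_n^m)$. The expansion is a finite sum of monomials in the coordinates of $\delta$ and $e$, with bounded coefficients.

Discard the monomials with more than $m$ factors $e$. They contribute $O(n^{-(m+1)s})$. This is $O(n^{-1/2}\varepsilon_n^m)$, because $4(m+1)s^2\ge1$.

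In a remaining monomial of degree $j$, estimate $\min(j,m)$ factors, including every $e$, on distinct analysis folds. Estimate the other factors, all coordinates of $\delta$, on distinct new training folds. The result has order $m$, and is unbiased for the integrated monomial given the initial fold.

By Lemma 3(ii), the fields have types $(K,N)$, $(\kappa,N)$ or $(\kappa,n)$. So every ratio $\kappa_i/n_i$ in Lemma 3(i) is bounded. A set $I$ containing an analysis factor contributes $O(1/N)$ to the variance. A set containing only training factors leaves $m$ analysis factors outside it. It contributes $\lesssim n^{-1}\int(|\delta|+|e|)^{2m}$, which has mean $O(n^{-1}\varepsilon_n^{2m})$. ∎
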